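\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}

\title{Exact Minimax Risk for Constrained Regression by Reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the estimation of a regression vector that satisfies known affine constraints, with a random design and Gaussian errors. \citet{SHRSM} found the exact minimax risk of this problem and showed that constrained least squares attains it. Their lower bound, like the standard one for ordinary least squares, comes from solving a sequence of Gaussian Bayes problems. We give a proof in which no Bayes problem is solved. The true parameter and its mirror image through the constrained least squares estimate have the same likelihood, and no estimate does better on average against these two points than their midpoint. One change of variables and the parallelogram law then give the exact constant. The proof is self-contained, allows any distribution of full-rank designs, and carries over to spherically symmetric error densities and even convex losses.
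\end{abstract}

{\small\noindent\textbf{Keywords:} Affine constraints; Least squares; Minimax risk; Random design; Two-point method.}

\section{Introduction}

\subsection{Motivation}

This paper concerns linear regression when outside information confines the coefficient vector to an affine set $\{\bb:A\bb=\bc\}$. \citet{SHRSM} meet such constraints in genetic association studies, where they come from protein measurements in a reference population. The main theorem of that work, its Theorem 1, measures what the constraints are worth. It says that the constrained least squares (CLS) estimator $\tilde{\bbeta}$ is exactly minimax under squared error loss, and it expresses the minimax risk as an expected trace.

The risk of $\tilde{\bbeta}$ is a covariance calculation, so the substance of the theorem is that nothing does better. Our aim is to derive this from a symmetry. The residual sum of squares takes the same value at the true parameter $\bbeta$ and at the reflected point $2\tilde{\bbeta}-\bbeta$, which also satisfies the constraints. The likelihood therefore gives no preference between the two, and the best compromise between them is their midpoint $\tilde{\bbeta}$. From this observation we obtain (i) a complete proof of the theorem that uses no posterior distribution, ridge estimator or reduction to an unconstrained model; and (ii) by the same lines, an explicit lower bound on every ball of parameters, valid for a wider class of errors and losses.

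\subsection{Literature}

The CLS estimator is classical \citep{Amemiya}. The closest antecedent of the theorem is due to \citet{Mourtada}, who determines the exact minimax risk of unconstrained regression with random design. He computes the Bayes risk under a Gaussian prior and lets the prior variance grow, following the method of least favorable sequences \citep[Section 5.1]{LC}. This is the simplest earlier route that we know. \citet{SHRSM} apply it in an orthonormal basis of the null space of $A$, and return to the original coordinates through a Lagrangian calculation and a uniqueness lemma for projections. \citet{EME} combine Mourtada's argument with Anderson's lemma to treat quantile risks.

A second line of work proves the minimaxity of best equivariant estimators \citep{GS,Kiefer}; see \citet{MarchandS} for restricted parameter spaces. We take from \citet{GS} the device of averaging uniformly over a growing set. \citet{MaruyamaS} simplify such proofs by using Gaussian priors, and show that the resulting Bayes estimators converge to the equivariant one.

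Playing two parameter values against each other is the two-point method of \citet{LeCam}, of which \citet{Merhav} gives a version for symmetric convex losses. The posterior symmetrization of \citet[Lemma 2.1]{PN} uses a random exchangeable pair of values, and gives a lower bound of one half of a Bayes risk. Our pair is antithetic, in the sense of \citet{HM}, and this is why no constant is lost. These ingredients are all known. Our contribution is to combine them into a short proof of the exact result, which we have not seen done elsewhere.

\subsection{Notations}

Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $t_+=\max(t,0)$. The indicator of a set or event $S$ is $\one_S$. Balls, volumes $|B|$ and integrals in an affine subspace refer to the Euclidean metric and Lebesgue measure of that subspace. Expectations of nonnegative quantities may equal $+\infty$.

\subsection{Organization}

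Section \ref{setup} fixes the model, and Section \ref{methods} defines the estimator and the reflection. The results are stated in Section \ref{theory}, and Section \ref{discuss} compares the proof with the earlier one. Appendix \ref{proofs} contains the proofs, and Appendix \ref{additional} comments on singular designs.

\section{Setup}\label{setup}

We observe a design matrix $X\in\mathbb{R}^{n\times p}$ and an outcome vector $\by\in\mathbb{R}^n$ with
\begin{equation}\label{model}
\by=X\bbeta^*+\beps,\qquad \bbeta^*\in\Theta:=\{\bb\in\mathbb{R}^p:A\bb=\bc\}.
\end{equation}
Here $X$ and $\beps$ are independent, and their laws do not depend on $\bbeta^*$. The matrix $A\in\mathbb{R}^{q\times p}$ and the vector $\bc\in\mathbb{R}^q$ are known, and $A$ has rank $q$. We take $q<p$, since for $q=p$ there is nothing to estimate. For $q=0$, terms involving $A$ are omitted.

An estimator $\hat{\bbeta}$ is any measurable function of $(X,\by)$ with values in $\mathbb{R}^p$. Its risk at $\bbeta^*$ is $\E_{\bbeta^*}\|\hat{\bbeta}-\bbeta^*\|^2$, where the expectation is over both $X$ and $\beps$.

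\section{Methods}\label{methods}

Suppose that $\hat{\Sigma}_n:=X^TX/n$ is invertible, and put
$$
\hat{\bbeta}_{\mathrm{LS}}:=\frac1n\hat{\Sigma}_n^{-1}X^T\by,\qquad
K:=\hat{\Sigma}_n^{-1}A^T\bigl(A\hat{\Sigma}_n^{-1}A^T\bigr)^{-1},\qquad
C_{A^\perp}:=I_p-KA.
$$
The \textit{CLS estimator} is
\begin{equation}\label{cls}
\tilde{\bbeta}:=C_{A^\perp}\hat{\bbeta}_{\mathrm{LS}}+K\bc
=\hat{\bbeta}_{\mathrm{LS}}-K\bigl(A\hat{\bbeta}_{\mathrm{LS}}-\bc\bigr).
\end{equation}
It lies in $\Theta$, because $AK=I_q$. Given the data, we define the \textit{reflection} of a point $\bb\in\Theta$ by
$$
\bb':=2\tilde{\bbeta}-\bb.
$$
For fixed $(X,\by)$, the map $\bb\mapsto\bb'$ is an isometry of $\Theta$ and is its own inverse.

\section{Properties of Estimators}\label{theory}

Two assumptions are needed.

\begin{assumption}\label{design}
(Full Rank) The matrix $\hat{\Sigma}_n$ is almost surely invertible.
\end{assumption}

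\begin{assumption}\label{error}
(Gaussian Error) $\beps\sim\mathcal{N}(\boldsymbol{0},\sigma^2I_n)$ with $\sigma>0$.
\end{assumption}

\textbf{Remark:} \citet[Section 3.1]{SHRSM} take independent and identically distributed rows, and condition on the invertibility of $\hat{\Sigma}_n$. Assumption \ref{design} covers that conditional law, since it asks for neither independent rows nor moments. It also covers fixed designs. Appendix \ref{additional} shows that the conditioning cannot simply be dropped.

The following is Theorem 1 of \citet{SHRSM}.

\begin{theorem}\label{main}
In model (\ref{model}), Assumptions \ref{design} and \ref{error} imply
$$
\inf_{\hat{\bbeta}}\sup_{\bbeta^*\in\Theta}\E_{\bbeta^*}\|\hat{\bbeta}-\bbeta^*\|^2
=\frac{\sigma^2}{n}\E\left[\mathrm{Tr}\left(C_{A^\perp}\hat{\Sigma}_n^{-1}\right)\right],
$$
whether or not the right side is finite. The risk of $\tilde{\bbeta}$ equals this value at every $\bbeta^*\in\Theta$.
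\end{theorem}

The lower bound uses only that the Gaussian density is radial and that the loss is even and convex. The next statement records what the same argument gives.

\begin{proposition}\label{general}
In model (\ref{model}), let Assumption \ref{design} hold and let $\beps$ have a density that depends only on the norm of its argument. Let $\ell:\mathbb{R}^p\to[0,\infty)$ be even and convex, and put $\bz:=n^{-1}C_{A^\perp}\hat{\Sigma}_n^{-1}X^T\beps$. Then, for every estimator $\hat{\bbeta}$ and every ball $B$ of radius $r>0$ in $\Theta$,
$$
\sup_{\bbeta^*\in B}\E_{\bbeta^*}\ell(\hat{\bbeta}-\bbeta^*)\geq
\E\left[\ell(\bz)\left(1-\frac{2\|\bz\|}{r}\right)_+^{p-q}\right].
$$
Consequently $\tilde{\bbeta}$ is minimax for this loss, with risk $\E\,\ell(\bz)$, over any subset of $\Theta$ that contains arbitrarily large balls.
\end{proposition}

\textbf{Remark:} Conclusions like the last one are familiar from invariance theory \citep{Kiefer,MarchandS}. We include it because it requires changing only one line of the proof.

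\section{Discussion}\label{discuss}

Our proof shares three routine steps with the Gaussian prior proof: computing the covariance of $\tilde{\bbeta}$, bounding a supremum by an average, and applying monotone convergence. Even in streamlined form, the Gaussian prior proof must also derive the posterior on $\Theta$, use the optimality of the posterior mean, evaluate the Bayes risk as the expected trace of a regularized inverse, and match the limit of that trace with the risk of $\tilde{\bbeta}$.

Here those four steps are replaced by the substitution $\bb\mapsto\bb'$ and the parallelogram law. The lower bound appears directly as the squared error of $\tilde{\bbeta}$, so there are no two formulas to reconcile. No Gaussian integral is evaluated, and the only property of the likelihood that enters is its symmetry about $\tilde{\bbeta}$, which is Pythagoras' theorem.

We have treated only the finite-sample theorem. The proportional asymptotics of \citet{SHRSM} rest on separate random matrix arguments, which the reflection does not shorten.

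\appendix

\section{Proof of Results}\label{proofs}

\subsection{Proof of Theorem \ref{main}}

There are three steps, none of which relies on the works cited above:
\begin{itemize}
\item Computing the risk of $\tilde{\bbeta}$
\item Checking that the reflection preserves the likelihood
\item Averaging the loss of any estimator over a parameter and its reflection
\end{itemize}

\paragraph{Risk of $\tilde{\bbeta}$.}
Write $C=C_{A^\perp}$. Substituting $\bc=A\bbeta^*$ in (\ref{cls}) gives
\begin{equation}\label{err}
\tilde{\bbeta}-\bbeta^*=C\bigl(\hat{\bbeta}_{\mathrm{LS}}-\bbeta^*\bigr)=\frac1nC\hat{\Sigma}_n^{-1}X^T\beps=:\bz,
\end{equation}
which depends on $(X,\beps)$ alone. The matrix $C\hat{\Sigma}_n^{-1}$ is symmetric by its formula, and $C^2=C$ because $AK=I_q$. Hence
$$
\E[\bz\bz^T\mid X]=\frac{\sigma^2}{n}C\hat{\Sigma}_n^{-1}C^T=\frac{\sigma^2}{n}C\hat{\Sigma}_n^{-1}.
$$
So $\tilde{\bbeta}$ has the constant risk $\E\|\bz\|^2=\frac{\sigma^2}{n}\E[\mathrm{Tr}(C\hat{\Sigma}_n^{-1})]$.

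\paragraph{Reflection.}
By (\ref{cls}), the vector $X^T(\by-X\tilde{\bbeta})=n\hat{\Sigma}_nK(A\hat{\bbeta}_{\mathrm{LS}}-\bc)$ lies in the range of $A^T$. For $\bb\in\Theta$ we have $A(\tilde{\bbeta}-\bb)=\boldsymbol{0}$, so $\by-X\tilde{\bbeta}$ is orthogonal to $X(\tilde{\bbeta}-\bb)$. The sum and the difference of two orthogonal vectors have equal length, that is,
\begin{equation}\label{sym}
\|\by-X\bb\|=\|\by-X\bb'\|.
\end{equation}

\paragraph{Averaging.}
Fix an estimator $\hat{\bbeta}$ and a ball $B$ of radius $r$ in $\Theta$. Draw $\bbeta$ uniformly from $B$, independently of $(X,\beps)$, and set $\by=X\bbeta+\beps$. By (\ref{err}),
$$
\bbeta=\tilde{\bbeta}-\bz,\qquad \bbeta'=\tilde{\bbeta}+\bz.
$$
Let $G$ be the event $\{\bbeta'\in B\}$, and let $\phi$ be the density of $\beps$. Then
$$
\E\left[\|\hat{\bbeta}-\bbeta\|^2\one_G\,\middle|\,X\right]
=\frac{1}{|B|}\int_{\mathbb{R}^n}\int_\Theta\|\hat{\bbeta}-\bb\|^2\,
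\one_B(\bb)\,\one_B(\bb')\,\phi(\by-X\bb)\,d\bb\,d\by.
$$
In the inner integral the data are fixed, and so are $\hat{\bbeta}$ and $\tilde{\bbeta}$. The substitution $\bb\mapsto\bb'$ preserves $d\bb$, swaps the two indicators, and leaves $\phi(\by-X\bb)$ unchanged by (\ref{sym}). Thus $\|\hat{\bbeta}-\bbeta\|^2\one_G$ and $\|\hat{\bbeta}-\bbeta'\|^2\one_G$ have the same expectation. By the parallelogram law,
\begin{equation}\label{mid}
\tfrac12\|\hat{\bbeta}-\bbeta\|^2+\tfrac12\|\hat{\bbeta}-\bbeta'\|^2
=\|\hat{\bbeta}-\tilde{\bbeta}\|^2+\|\bz\|^2\geq\|\bz\|^2.
\end{equation}
Since a supremum is at least an average, it follows that
\begin{equation}\label{lower}
\sup_{\bbeta^*\in B}\E_{\bbeta^*}\|\hat{\bbeta}-\bbeta^*\|^2
\geq\E\left[\|\hat{\bbeta}-\bbeta\|^2\one_G\right]
\geq\E\left[\|\bz\|^2\one_G\right]
\geq\E\left[\|\bz\|^2\left(1-\frac{2\|\bz\|}{r}\right)_+^{p-q}\right].
\end{equation}
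The last inequality holds because $\bbeta$ is independent of $\bz$, and $\bbeta'=\bbeta+2\bz$ lies in $B$ whenever the distance from $\bbeta$ to the center of $B$ is less than $r-2\|\bz\|$.

As $r\to\infty$, the right side of (\ref{lower}) increases to $\E\|\bz\|^2$ by monotone convergence. Every estimator therefore has maximum risk over $\Theta$ at least that of $\tilde{\bbeta}$. All integrands in this step are nonnegative, so no finiteness was assumed. \qed

\textbf{Remark:} Randomized estimators obey the same bound. Apply the last two inequalities in (\ref{lower}) for each value of the independent random seed, and integrate over the seed.

\subsection{Other Errors and Losses (Proof of Proposition \ref{general})}

Equations (\ref{err}) and (\ref{sym}) are algebraic, and the substitution $\bb\mapsto\bb'$ needs only that $\phi$ is radial. Since $\bz=\frac12(\hat{\bbeta}-\bbeta)+\frac12(\bbeta'-\hat{\bbeta})$ and $\ell$ is even and convex,
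$$
\tfrac12\ell(\hat{\bbeta}-\bbeta)+\tfrac12\ell(\hat{\bbeta}-\bbeta')\geq\ell(\bz).
$$
With this in place of (\ref{mid}), the averaging step gives (\ref{lower}) for the loss $\ell$, which is the stated bound. The bound increases to $\E\,\ell(\bz)$ as $r\to\infty$. By (\ref{err}), this is the risk of $\tilde{\bbeta}$ at every point of $\Theta$. \qed

\section{Additional Information}\label{additional}

\subsection{Singular Designs}

One might try to dispense with Assumption \ref{design} by replacing $\hat{\Sigma}_n$ with $I_p$ whenever it is singular, without conditioning. The formula of Theorem \ref{main} can then fail, even if singularity is exponentially rare. The obstruction is the one identified for unconstrained regression by \citet{Mourtada}.

Take $n\geq p=3$, $A=(0,0,1)$ and $\bc=0$, and let the entries of $X$ be independent uniform signs. With probability $2^{-n}$ the first two columns of $X$ agree. On this event the parameters $\pm t(1,-1,0)^T\in\Theta$ both give $\by=\beps$. By the parallelogram law, the risks of any estimator at these two points average at least $2^{-n}\cdot2t^2$. Letting $t\to\infty$ shows that the unconditional minimax risk is infinite. The modified expected trace is finite, because $X$ takes finitely many values. For such designs the theorem must be read conditionally on invertibility, and that case is covered by the proof above.

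\end{document}
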